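# The unavoidable inconsistency radius in nonnested model selection with nonspherical normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Maruyama [*Bernoulli* **22** (2016) 2080–2100] study a Bayes factor for two nonnested linear models with i.i.d. normal errors. They find no inconsistency region when the two dimensions are the same fraction of the sample size. We determine how far such consistency can be extended, by any method, to normal errors whose covariance matrix lies in a closed convex cone with bounded condition number. For every pair of designs, a sequence of convex programs gives the exact radius of the inconsistency region that no rule can avoid. The radius is zero if one dimension is $o(n)$. For equal dimensions, diverging residual degrees of freedom and covariance perturbations of a given relative operator norm, the Wang–Maruyama Bayes factor attains it. For independent errors we obtain three further results. If the variances are within a fraction $\eta<1$ of their mean and the leverages are at most $h\in(1/2,1)$, the largest possible radius is $\eta(2h-1)$. If the two models have leverage bounds $h\le h'<1$, the radius vanishes when $(1-h)(1-h')>h^2$ and can be positive when this inequality is reversed. Finally, it vanishes for all additive two-factor ANOVA models with leverages bounded away from one, however unbalanced, but it can be positive with three factors.

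## 1. Introduction

Consider the normal regression model
$$Y=\mu+\varepsilon,\qquad \varepsilon\sim N(0_n,\Sigma),$$
and two competing specifications of its mean,
$$M_j:\ \mu=1_n\alpha+X_j\beta_j,\qquad M_i:\ \mu=1_n\alpha+X_i\beta_i,$$
with $j$ and $i$ centered, linearly independent predictors. Write $V_j$ and $V_i$ for the two mean spaces, intercept included, and assume that neither contains the other. The designs are nonrandom, and $n$ tends to infinity through an infinite set of integers. Following Wang and Maruyama [18], we distinguish three regimes:

- *Scenario 1.* $i=o(n)$ and $j=o(n)$.
- *Scenario 2.* $i=o(n)$ and $n/j\to r>1$.
- *Scenario 3.* $n/i\to s>1$ and $n/j\to r>1$.

For spherical errors, $\Sigma=\sigma^2I$, Moreno, Girón and Casella [11] and Wang and Sun [19] describe the inconsistency regions of particular Bayes factors for nested models; see [12] for a recent comparison of priors. Girón et al. [5] treat nonnested models in the first two scenarios. Wang and Maruyama [18] add Scenario 3 and show that their inconsistency region disappears when $r=s$. Each of these regions is a property of a chosen prior, and so does not show what is impossible for other procedures.

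A separate literature allows unequal variances together with many regressors. The variance estimator of Cattaneo, Jansson and Newey [4] is justified for leverages below $1/2$, a condition that goes back to Horn, Horn and Duncan [7]. The leave-out methods of Kline, Saggio and Sølvsten [9] and Anatolyev and Sølvsten [1] permit larger leverages when testing a submodel. They apply to nonnested models through the encompassing space $V_i+V_j$, provided that the leverages of that space stay away from one. In Scenario 3, however, $V_i+V_j$ may be all of $\mathbb R^n$.

The closest algebraic result is due to Saunderson, Chandrasekaran, Parrilo and Willsky [14]. They prove that $1/2$ is the sharp leverage bound ensuring that a single subspace lies in the kernel of a correlation matrix. Our concern is with pairs of subspaces, and with what happens beyond that bound.

In this paper we compute the smallest separation at which some rule selects consistently between $M_i$ and $M_j$, when $\Sigma$ ranges over a convex cone with bounded condition number. Of the three scenarios, only the one added in [18] can have an unavoidable inconsistency region. For some designs with $r=s=2$, an arbitrarily small fixed inequality of variances creates one. The underlying mechanism is the classical nonidentifiability of a normal linear relation with unknown error variances (Reiersøl [13]). We show that an approximate form of this mechanism is the only obstruction, and we determine its extent.

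Section 2 defines the inconsistency radius and characterizes it for every design. Section 3 evaluates it for correlated errors and under leverage bounds. Section 4 treats ANOVA models, Section 5 lists open questions, and the Appendix contains the proofs.

## 2. Bayes factor and the inconsistency radius

Let $H_i$ be the orthogonal projection onto $V_i$, let $Q_i=I-H_i$, and define $H_j,Q_j$ likewise. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the positive semidefinite order.

The mean variance $\sigma^2=\operatorname{tr}\Sigma/n$ is unknown. We assume that $\Sigma$ is a nonzero member of a known closed convex cone $\mathcal C=\mathcal C_n$ that contains $I$, and that for a constant $K$,
$$K^{-1}\sigma^2I\preceq\Sigma\preceq K\sigma^2I\qquad\text{for all }\Sigma\in\mathcal C.\tag{2.1}$$
For $0<\eta<1$, the two main examples are
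$$\mathcal A_\eta=\{\Sigma:\|\Sigma-\sigma^2I\|\le\eta\sigma^2\},\qquad \mathcal D_\eta=\{\Sigma\in\mathcal A_\eta:\Sigma\text{ is diagonal}\}.$$

Under $M_j$, the pseudo-distance of [5, 18] is $\delta_{ji}=\|Q_i\mu\|^2/(n\sigma^2)$. Put
$$\Theta_j(\delta)=\{(\mu,\Sigma):\mu\in V_j,\ \Sigma\in\mathcal C\setminus\{0\},\ \delta_{ji}\ge\delta\},$$
and define $\Theta_i(\delta)$ symmetrically. A sequence of possibly randomized rules is *consistent at $\delta$* if its largest error probability over $\Theta_i(\delta)\cup\Theta_j(\delta)$ tends to zero. This is the same as consistency along every parameter sequence in these sets. The *inconsistency radius* is
$$\Delta(\mathcal C)=\inf\{\delta>0:\text{some sequence of rules is consistent at }\delta\}.$$
It is a lower bound for every Bayes factor, whatever the priors.

For $t>0$, define
$$G_n(t)=\inf\bigl\{\|S_j+\Sigma_j-S_i-\Sigma_i\|_F+\operatorname{tr}(Q_iS_i)+\operatorname{tr}(Q_jS_j)\bigr\}.\tag{2.2}$$
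The infimum is over $S_i,S_j\succeq0$ and $\Sigma_i,\Sigma_j\in\mathcal C$ such that
$$\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j=2n,\qquad \operatorname{tr}(Q_iS_j)\ge t\operatorname{tr}\Sigma_j,\qquad \operatorname{tr}(Q_jS_i)\ge t\operatorname{tr}\Sigma_i.\tag{2.3}$$
One may regard $S_i$ and $S_j$ as prior covariances of the mean. This convex program measures how nearly the two models can produce the same second moments while remaining separated.

**Theorem 1.** *For every sequence of designs and cones satisfying (2.1),*
$$\Delta(\mathcal C)=\inf\{t>0:G_n(t)\to\infty\}.$$
*Moreover, the following hold for each $\delta>\Delta(\mathcal C)$.*

*(a) There are symmetric matrices $A$ such that selecting $M_j$ when $Y'AY>0$ is consistent at $\delta$.*

*(b) Restrict $\Theta_i(\delta)$ and $\Theta_j(\delta)$ by $\|\mu\|\le R_n\sigma$, for any numbers $R_n$ that leave both sets nonempty. There are priors, with density $1/\sigma^2$ for $\sigma^2$ and proper for $(\mu/\sigma,\Sigma/\sigma^2)$, whose Bayes factor in favor of the true model tends to infinity in probability, uniformly on the restricted sets.*

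The theorem shows that no use of the data beyond a quadratic form can shrink the radius. Constructing quadratic tests by convex programming is an idea developed by Juditsky and Nemirovski [8]. Part (b) uses the least favorable mixtures of Le Cam [10] and Birgé [3], and its priors are not explicit.

## 3. Limits of consistency for nonnested linear models

We start with the first two scenarios.

**Theorem 2.** *If $i=o(n)$, then $\Delta(\mathcal C)=0$ for all designs and all cones satisfying (2.1).*

Neither independence nor a leverage condition is needed here. For spherical errors the radius is also zero in Scenario 3 (see the remark after Lemma 1), as Theil's residual variance criterion [17] suggests. We therefore turn to Scenario 3 with nonspherical errors.

When $i=j$, the Bayes factor of [18], with its fixed hyperparameter $a>-1$, is
$$\operatorname{BF}[M_j:M_i]=\left(\frac{Y'Q_iY}{Y'Q_jY}\right)^{(n-j-1)/2-a-1}.\tag{3.1}$$

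**Theorem 3.** *Suppose that $i=j$, and let $\theta_l$ be the principal angles between $V_i$ and $V_j$. Then*
$$\Delta(\mathcal A_\eta)=\eta\limsup_n\frac{\|H_j-H_i\|_1}{n}=2\eta\limsup_n\frac1n\sum_l\sin\theta_l .$$
*If $n-j\to\infty$ and $\delta>\Delta(\mathcal A_\eta)$, then (3.1) tends in probability to infinity on $\Theta_j(\delta)$ and to zero on $\Theta_i(\delta)$, uniformly.*

Thus, over $\mathcal A_\eta$, the radius achieved by (3.1) cannot be improved for any such design.

For independent errors, improvement is possible. Let $M_i$ fit separate means to pairs of observations in the first half of the sample, and let $M_j$ do the same in the second half. Give the two halves variances $(1+\eta)\sigma^2$ and $(1-\eta)\sigma^2$. Under $M_j$, with $\delta_{ji}$ fixed,
$$\frac{Y'Q_iY-Y'Q_jY}{n\sigma^2}=\delta_{ji}-\frac\eta2+o_p(1).$$
Hence (3.1) selects the wrong model when $\delta_{ji}<\eta/2$. The next theorem shows that $\Delta(\mathcal D_\eta)=0$ for this design.

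Define the limiting maximal leverages
$$h_i=\limsup_n\max_k(H_i)_{kk},\qquad h_j=\limsup_n\max_k(H_j)_{kk}.$$

**Theorem 4.** *Let $1/2\le h<1$.*

*(a) If $h_i,h_j\le h$, then $\Delta(\mathcal D_\eta)\le\eta(2h-1)$.*

*(b) If $h>1/2$, there is a design with $i=j=n/2$ and $h_i=h_j=h$ for which $\Delta(\mathcal D_\eta)=\eta(2h-1)$ for every $\eta\in(0,1)$.*

The design in (b) has $r=s=2$, so (3.1) has no inconsistency region there under equal variances. No method preserves this property for any $\eta>0$. The least favorable means satisfy $\|\mu\|^2=O_p(n\sigma^2)$, so assuming a bounded pseudo-distance to the null model, as in [18], does not remove the difficulty.

A common leverage bound does not tell the whole story. Small leverages in one model compensate for very large leverages in the other.

**Theorem 5.** *Let $0<h\le h'<1$, and consider designs with $h_i\le h$ and $h_j\le h'$.*

*(a) If $(1-h)(1-h')>h^2$, then $\Delta(\mathcal C)=0$ for every such design and every cone of diagonal matrices satisfying (2.1).*

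*(b) If $(1-h)(1-h')<h^2$, then some such design has $\Delta(\mathcal D_\eta)>0$ for every $\eta\in(0,1)$.*

For example, a model with $h_i\le1/10$ can be compared consistently with any rival having $h_j<89/90$, and $89/90$ cannot be increased. Nothing is assumed about $V_i+V_j$, which may be saturated.

Parts (a) of Theorems 4 and 5 extend to errors correlated within known clusters. One replaces diagonal covariances by block diagonal ones, and leverages by the operator norms of the diagonal blocks of $H_i$ and $H_j$. Indeed, a rotation within clusters then makes the matrix $D$ of Lemma 1 diagonal, and the proofs apply unchanged.

## 4. Application

An additive two-factor ANOVA model has means
$$\mu_k=\alpha_{A(k)}+\beta_{B(k)},\qquad k=1,\dots,n,$$
where $A(k)$ and $B(k)$ are the levels assigned to observation $k$. Cells may be empty or unequally replicated. One-way models and cell-means models are special cases, obtained by giving one factor a single level. The two competing models may use entirely different factors.

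With few observations per level, these designs can lie far outside the range of Theorem 5(a). Their combinatorial structure nevertheless rules out an unavoidable inconsistency region.

**Theorem 6.** *(a) If $M_i$ and $M_j$ are additive two-factor models with $h_i,h_j<1$, then $\Delta(\mathcal C)=0$ for every cone of diagonal matrices satisfying (2.1).*

*(b) There are a one-way model $M_i$ and an additive three-factor model $M_j$, with $h_i=1/2$ and $h_j=7/8$, such that $\Delta(\mathcal D_\eta)\ge\eta/80$ for every $\eta\in(0,1)$.*

For (a), we build a sum of squared residual contrasts in which almost every error variance has weight close to one. The contrasts come from cycles in the graph of the design, and their weights from Seymour's theorem on sums of circuits [15]. The unknown variances then cancel asymptotically when the sums for the two models are subtracted.

Table 1 collects the results.

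**Table 1.** The inconsistency radius under (2.1).

| Errors | Designs | Radius |
|---|---|---|
| Any cone | $i=o(n)$ | $0$ |
| $\mathcal A_\eta$ | $i=j$ | $2\eta\limsup n^{-1}\sum_l\sin\theta_l$ |
| $\mathcal D_\eta$ | $h_i,h_j\le h$, where $1/2\le h<1$ | $\eta(2h-1)$ in the worst case |
| Independent | $h_i\le h$, $h_j\le h'$, where $h\le h'$ and $(1-h)(1-h')>h^2$ | $0$ |
| Independent | Two-factor ANOVA with $h_i,h_j<1$ | $0$ |

## 5. Concluding remarks

For normal errors satisfying (2.1), the inconsistency regions of Scenario 2 can always be removed by changing the procedure. In Scenario 3 a region may be forced by the design and the covariance class, and Theorem 1 gives its exact radius.

Three questions remain. We have not decided the boundary case $(1-h)(1-h')=h^2$ when $h<1/2$. We have no closed form for the worst radius under two different leverage bounds. It would also be useful to find explicit priors that attain the radius for independent errors.

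## Appendix

We repeatedly use the following formulas, valid for symmetric $A$:
$$E(Y'AY)=\mu'A\mu+\operatorname{tr}(A\Sigma),\qquad \operatorname{Var}(Y'AY)\le2K^2\sigma^4\|A\|_F^2+4K\sigma^2\|A\mu\|^2.\tag{A.1}$$
We also use $\|BC\|_1\le\|B\|_F\|C\|_F$ and $\sum_k|B_{kk}|\le\|B\|_1\le\sqrt n\|B\|_F$. Write $B\approx C$ when $\|B-C\|_1=o(n)$.

**Lemma 1.** *Suppose that $G_n(t)$ does not tend to infinity. Along a subsequence, choose matrices satisfying (2.3) whose objective in (2.2) is at most a constant $M$, and put $D=\Sigma_i-\Sigma_j$. Then $\|D\|\le2K$ and*
$$Q_iDQ_i\approx Q_iS_jQ_i,\qquad Q_jDQ_j\approx-Q_jS_iQ_j,\qquad Q_iDQ_j\approx0,\tag{A.2}$$
$$\operatorname{tr}(Q_iD)\ge t\operatorname{tr}\Sigma_j-o(n),\qquad-\operatorname{tr}(Q_jD)\ge t\operatorname{tr}\Sigma_i-o(n).\tag{A.3}$$
*Furthermore, $\operatorname{tr}\Sigma_i/n$ and $\operatorname{tr}\Sigma_j/n$ are eventually bounded away from zero.*

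**Proof.** The norm bound follows from (2.1) and (2.3). Write $D=S_j-S_i-E$, so that $\|E\|_F\le M$ and $\|E\|_1\le M\sqrt n$. Since $\|Q_iS_iQ_i\|_1=\operatorname{tr}(Q_iS_i)\le M$, the first relation in (A.2) holds. The second is symmetric, and taking traces gives (A.3).

The first relation also gives $\operatorname{tr}(Q_iS_j)=O(n)$. Therefore
$$\|Q_iS_jQ_j\|_1\le\{\operatorname{tr}(Q_iS_j)\operatorname{tr}(Q_jS_j)\}^{1/2}=O(\sqrt n).$$
The same bound holds for $Q_iS_iQ_j$, which proves the third relation.

Finally,
$$\operatorname{tr}\Sigma_i\ge\operatorname{tr}(Q_iD)\ge t(2n-\operatorname{tr}\Sigma_i)-o(n),$$
so $\operatorname{tr}\Sigma_i/n\ge2t/(1+t)-o(1)$. The same holds for $\Sigma_j$. ∎

In particular, $D$ eventually has eigenvalues of both signs. This is impossible for spherical errors, so Theorem 1 gives radius zero in that case.

**Proof of Theorem 1.** *Upper bound and part (a).* Suppose that $G=G_n(t)\to\infty$, and let $\delta>t$. The Frobenius norm of a symmetric matrix $B$ is the maximum of $\operatorname{tr}(AB)$ over symmetric $A$ with $\|A\|_F\le1$. This set is compact and convex, and the feasible set (2.3) is convex. The minimax theorem [16] therefore gives one such $A$ for which
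$$\operatorname{tr}\{(Q_j+A)S_j\}+\operatorname{tr}(A\Sigma_j)+\operatorname{tr}\{(Q_i-A)S_i\}-\operatorname{tr}(A\Sigma_i)\ge G$$
throughout the feasible set. Take $S_i=\Sigma_i=0$ and rescale. For nonzero $\Sigma\in\mathcal C$ we obtain
$$\operatorname{tr}\{(Q_j+A)S\}+\operatorname{tr}(A\Sigma)\ge\sigma^2G/2\quad\text{whenever }S\succeq0,\ \operatorname{tr}(Q_iS)\ge t\operatorname{tr}\Sigma.\tag{A.4}$$
Any positive semidefinite matrix may be added to $S$, so $Q_j+A\succeq0$. Also $Q_j+A\preceq2I$.

Let $(\mu,\Sigma)\in\Theta_j(\delta)$ and $m=\mu'A\mu$. Since $A\mu=(Q_j+A)\mu$, we have $m\ge0$ and $\|A\mu\|^2\le2m$. Using $S=(t/\delta)\mu\mu'$ in (A.4), together with (A.1), gives
$$E(Y'AY)\ge(1-t/\delta)m+\sigma^2G/2,\qquad\operatorname{Var}(Y'AY)\le2K^2\sigma^4+8K\sigma^2m.$$
By Chebyshev's inequality, $P(Y'AY\le0)=O(1/G)$ uniformly. The argument under $M_i$ is symmetric.

*Lower bound.* Suppose that $G_n(t)$ does not tend to infinity, and let $0<\delta<t$. Take the matrices of Lemma 1. Eventually $\Sigma_i,\Sigma_j\succeq\kappa I$ for a constant $\kappa>0$.

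Let $\xi_j\sim N(0,S_j)$ and $\varepsilon_j\sim N(0,\Sigma_j)$ be independent. Denote the laws of $H_j\xi_j+\varepsilon_j$ and $\xi_j+\varepsilon_j$ by $P_j$ and $\widetilde P_j$. Define $P_i$ and $\widetilde P_i$ likewise.

The variable $\|Q_i\xi_j\|^2$ has mean at least $t\operatorname{tr}\Sigma_j$. Its variance is $2\|Q_iS_jQ_i\|_F^2=O(n)$, because $\|Q_iS_jQ_i\|_F\le\|D\|_F+2M$. Moreover, $E\|Q_j\xi_j\|^2\le M$ and
$$\|Q_iH_j\xi_j\|\ge\|Q_i\xi_j\|-\|Q_j\xi_j\|.$$
Hence $(H_j\xi_j,\Sigma_j)\in\Theta_j(\delta)$ with probability tending to one, and similarly for $i$. If a rule were consistent at $\delta$, the event $\mathcal E$ that it selects $M_j$ would satisfy
$$P_i(\mathcal E)\to0,\qquad P_j(\mathcal E)\to1.\tag{A.5}$$
Any randomization is included here as an independent variable.

By convexity, the Kullback–Leibler divergence between $P_j$ and $\widetilde P_j$, in either direction, is at most $E\|Q_j\xi_j\|^2/(2\kappa)\le M/(2\kappa)$. The same holds for $i$. With $C_i=S_i+\Sigma_i$ and $C_j=S_j+\Sigma_j$, the two divergences between $\widetilde P_i$ and $\widetilde P_j$ sum to
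$$\tfrac12\operatorname{tr}\{C_i^{-1}(C_j-C_i)C_j^{-1}(C_j-C_i)\}\le M^2/(2\kappa^2).$$
For any laws $P$ and $P'$, we have $P(\mathcal E)\log\{1/P'(\mathcal E)\}\le\operatorname{KL}(P\|P')+\log2$. Applying this along the chain $P_i,\widetilde P_i,\widetilde P_j,P_j$ gives $P_j(\mathcal E)\to0$, contradicting (A.5). Thus $\Delta(\mathcal C)\ge t$, and the formula for the radius follows.

*Part (b).* The parameter $\vartheta=(\mu/\sigma,\Sigma/\sigma^2)$ ranges over a compact set under each restricted model. The density $f_\vartheta$ of $Y/\|Y\|$ on the sphere is positive and jointly continuous. We may therefore choose priors on the two sets whose mixture densities $m_i,m_j$ maximize $\rho_n=\int(m_im_j)^{1/2}$.

The rule in (a) depends only on $Y/\|Y\|$. Applying the Cauchy–Schwarz inequality on its two decision regions shows that $\rho_n\to0$. For $\vartheta$ in the set belonging to $M_j$, replace $m_j$ by $(1-x)m_j+xf_\vartheta$ and differentiate at $x=0$. Maximality gives
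$$E_\vartheta(m_i/m_j)^{1/2}\le\rho_n,$$
and the symmetric inequality holds under $M_i$.

Integrating out the scale against $d\sigma^2/\sigma^2$ gives a constant multiple of $\|Y\|^{-n}f_\vartheta(Y/\|Y\|)$. The Bayes factor is therefore $m_j/m_i$, and Markov's inequality finishes the proof. ∎

All our explicit lower bounds use the next lemma.

**Lemma 2.** *Suppose that $S_i,S_j\succeq0$ have ranges in $V_i,V_j$, respectively, and that $D=S_j-S_i$ has $\|D\|\le1$. Put*
$$\lambda=\limsup_n n^{-1}\min\{\operatorname{tr}(Q_iS_j),\operatorname{tr}(Q_jS_i)\}.$$
*Then $\Delta(\mathcal A_\eta)\ge\eta\lambda/2$. If $\operatorname{tr}D=0$, then $\Delta(\mathcal A_\eta)\ge2\eta\lambda$. If $D$ is diagonal, the same statements hold for $\mathcal D_\eta$.*

**Proof.** In (2.2), use $\Sigma_i=I+cD$, $\Sigma_j=I-cD$ and the matrices $2cS_i,2cS_j$. The objective is zero.

If $\operatorname{tr}D=0$, take $c=\eta$. Both covariances lie in the cone and have mean variance one. So $G_n(t)=0$ infinitely often for each $t<2\eta\lambda$.

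In general, take $c=\eta/3$. Each covariance has mean variance $\sigma^2\in[2/3,4/3]$ and is within $2\eta/3$ of $\sigma^2I$, so it lies in the cone. Then $G_n(t)=0$ infinitely often for each $t<\eta\lambda/2$. Apply Theorem 1. ∎

**Proof of Theorem 2.** If the radius were positive, Lemma 1 would apply for some $t>0$. Since $H_i$ has rank $o(n)$,
$$DQ_j=Q_iDQ_j+H_iDQ_j\approx0.$$
This contradicts the second inequality in (A.3). ∎

**Proof of Theorem 3.** Put $A=Q_i-Q_j=H_j-H_i$. Then $\operatorname{tr}A=0$ and $\|A\|\le1$. Under $M_j$ we have $A\mu=Q_i\mu$, and
$$E(Y'AY)\ge\|Q_i\mu\|^2-\eta\sigma^2\|A\|_1.$$
Suppose that $\delta>\eta\limsup\|A\|_1/n$. By (A.1), there is $c>0$ such that $Y'AY\ge cn\sigma^2$ with probability tending to one, uniformly on $\Theta_j(\delta)$. Together with the symmetric statement, this proves the upper bound. Also $Y'Q_jY\le\|\varepsilon\|^2\le2n\sigma^2$ with probability tending to one. The ratio in (3.1) is then at least $1+c/2$, which proves the assertion about the Bayes factor.

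For the lower bound, choose orthonormal bases $(u_l)$ of $V_i$ and $(v_l)$ of $V_j$ with $u_l'v_l=\cos\theta_l$ and $u_l'v_m=0$ for $l\ne m$. The matrices $v_lv_l'-u_lu_l'$ sum to $A$. Those with $\theta_l>0$ act on mutually orthogonal planes and have eigenvalues $\pm\sin\theta_l$. Set
$$S_i=\sum_{\theta_l>0}\frac{u_lu_l'}{\sin\theta_l},\qquad S_j=\sum_{\theta_l>0}\frac{v_lv_l'}{\sin\theta_l}.$$
Their difference has norm one and trace zero, and
$$\operatorname{tr}(Q_iS_j)=\operatorname{tr}(Q_jS_i)=\sum_l\sin\theta_l=\|A\|_1/2.$$
Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** (a) Let $0<t<\Delta(\mathcal D_\eta)$, and take $D=\operatorname{diag}(d_k)$ from Lemma 1. Write $|D|=\operatorname{diag}(|d_k|)$. We first show that
$$\operatorname{tr}\{|D|(Q_i+Q_j)\}\le\|D\|_1+o(n).\tag{A.6}$$
The left side is at most $\|Q_iD\|_1+\|DQ_j\|_1$. By (A.2), this equals
$$\|Q_iDH_j\|_1+\|H_iDQ_j\|_1+o(n).$$
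These two matrices have orthogonal row spaces and orthogonal column spaces, so their trace norms add. Their sum is
$$\tfrac12\{D-(H_i-Q_i)D(H_j-Q_j)\}.$$
Both $H_i-Q_i$ and $H_j-Q_j$ are orthogonal matrices, so the sum has trace norm at most $\|D\|_1$. This proves (A.6).

All diagonal entries of $Q_i$ and $Q_j$ are at least $1-h-o(1)$. Combining (A.3), the identity $|x-y|=x+y-2\min(x,y)$ and (A.6), we obtain
$$\begin{aligned}2nt&\le\operatorname{tr}\{D(Q_i-Q_j)\}+o(n)\\&\le\operatorname{tr}\{|D|(Q_i+Q_j)\}-2(1-h)\|D\|_1+o(n)\\&\le(2h-1)\|D\|_1+o(n).\end{aligned}$$

Let $\bar d$ be the mean of the $d_k$. The two mean variances sum to two, so $|d_k-\bar d|\le2\eta$. Since $D$ has entries of both signs, $|\bar d|<2\eta$. Convexity of the absolute value now gives
$$n^{-1}\|D\|_1\le\tfrac12(|\bar d-2\eta|+|\bar d+2\eta|)=2\eta.$$
Thus $t\le\eta(2h-1)$.

(b) We give a construction that will also serve for Theorem 5. Fix integers $p\ge q\ge1$ and put $\theta=q/p$. By the Schur–Horn theorem [6], there is a $p\times p$ orthogonal projection of rank $q$ with constant diagonal $\theta$. Write it as $FF'$, with $F'F=I_q$.

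For $0<w<u<1$, put $\gamma=\sqrt{u/(1-u)}$ and $\zeta=\sqrt{w/(1-w)}$. On a block of $p+q$ observations, define
$$S_i=\begin{pmatrix}FF'/\gamma&F\\F'&\gamma I_q\end{pmatrix},\qquad S_j=\begin{pmatrix}FF'/\zeta&F\\F'&\zeta I_q\end{pmatrix}+\Bigl(\frac1\zeta-\frac1\gamma\Bigr)\begin{pmatrix}I_p-FF'&0\\0&0\end{pmatrix}.$$
Both matrices are positive semidefinite, and
$$S_j-S_i=\operatorname{diag}\{(\zeta^{-1}-\gamma^{-1})I_p,\ (\zeta-\gamma)I_q\}.$$
Take their ranges, $\{(Fx,\gamma x):x\in\mathbb R^q\}$ and $\{(y,\zeta F'y):y\in\mathbb R^p\}$, as the mean spaces of the block. These spaces intersect only at zero, so $\operatorname{tr}(Q_iS_j)$ and $\operatorname{tr}(Q_jS_i)$ are positive. The leverages on the first $p$ and the last $q$ coordinates are
$$M_i:\ (1-u)\theta\ \text{ and }\ u,\qquad M_j:\ 1-w\theta\ \text{ and }\ w.\tag{A.7}$$

Form the direct sum of $N$ copies and adjoin the intercept to each model. The residual of $1_n$ is the same in every block, so this increases each leverage by at most $1/N$. It changes the two traces by $O(1)$, since $S_i$ and $S_j$ have bounded norm. After dividing both matrices by $\|S_j-S_i\|$, Lemma 2 applies with $\lambda>0$.

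Now take $p=q=1$, $u=h$ and $w=1-h$. Then $\gamma\zeta=1$, and the normalized difference is $\operatorname{diag}(1,-1)$ on each block. Each of the two normalized traces is $(\gamma-\zeta)/(\gamma+\zeta)=2h-1$ per block. Hence $\lambda=(2h-1)/2$, and Lemma 2 gives $\Delta(\mathcal D_\eta)\ge\eta(2h-1)$. ∎

**Proof of Theorem 5.** (a) The hypothesis implies $h<1/2$. Suppose that the radius is positive, and take the diagonal matrix $D$ of Lemma 1. Pass to a subsequence along which the empirical distribution of its entries converges weakly. Let $[-d_-,d_+]$ be the smallest interval containing the support of the limit. By (A.3), $d_-$ and $d_+$ are positive. Truncate the entries to this interval. This changes $D$ by $o(n)$ in trace norm and so preserves (A.2).

For symmetric matrices, write $B\lesssim C$ if $B\preceq C+R$ with $\|R\|_1=o(n)$. For each $\epsilon>0$, this implies $B_{kk}\le C_{kk}+\epsilon$ for all but $o(n)$ indices. A positive fraction of the $d_k$ lie within $\epsilon$ of each endpoint. We may therefore apply such diagonal inequalities along indices with $d_k\to d_+$, or with $d_k\to-d_-$.

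First, (A.2) gives $0\lesssim Q_iDQ_i$. With $q_k=(Q_i)_{kk}$, we have
$$(Q_iDQ_i)_{kk}=\sum_ld_l(Q_i)_{kl}^2\le q_k\{d_kq_k+d_+(1-q_k)\}.$$
Let $d_k\to-d_-$ and use $q_k\ge1-h-o(1)$. This gives
$$d_-(1-h)\le d_+h.\tag{A.8}$$
In particular, $d_+\ge d_-$.

Second, the range of the entries gives $D^2\preceq(d_+-d_-)D+d_+d_-I$. Put $W=DQ_j$. Since $Q_jDQ_j\lesssim0$, we have $W'W\lesssim d_+d_-I$. The matrix $WW'$ is orthogonally similar to $W'W$ and so satisfies the same bound. By (A.2), $W\approx H_iW$. As $\|W\|$ is bounded,
$$DQ_jD=WW'\approx H_iWW'H_i\lesssim d_+d_-H_i.$$
Taking diagonal entries with $d_k\to d_+$ yields
$$d_+(1-h')\le d_-h.\tag{A.9}$$
Multiplying (A.8) and (A.9) gives $(1-h)(1-h')\le h^2$, a contradiction.

(b) If $h>1/2$, use the design of Theorem 4(b). Otherwise use the general construction in its proof with $u=h$. Take $w<h$ close to $h$, and a rational $\theta\le h/(1-h)$ close to $h/(1-h)$. Because $1-h^2/(1-h)<h'$, we can arrange that $1-w\theta\le h'$. By (A.7), both leverage bounds hold, and Lemma 2 gives a positive radius. ∎

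**Proof of Theorem 6.** (a) We use Seymour's theorem [15]: *a nonnegative weight vector $x$ on the edges of a finite multigraph is a nonnegative combination of incidence vectors of circuits if and only if, in every edge cut, each weight is at most the sum of the other weights.*

Fix one of the two models, with projections $H$ and $Q$, and put $L=\lceil\log^3n\rceil$. We construct a matrix $B$ such that
$$\tfrac12Q\preceq B\preceq(L+1)Q,\qquad\sum_k|B_{kk}-1|=o(n).\tag{A.10}$$
Form the bipartite multigraph whose vertices are the factor levels and whose $n$ edges are the observations. Orient every edge from the first factor to the second. The range of $Q$ consists of the vectors that sum to zero at each level. It is therefore the space of circulations of this graph.

*Step 1: reduce the diameter.* We use ball growing, as in Awerbuch [2]. Put $\epsilon=1/\log n$. Starting with radius one, grow a ball around a nonisolated vertex until the number of edges leaving it is at most $\epsilon$ times the number inside it. Each unsuccessful step multiplies the number inside by at least $1+\epsilon$, so the final radius is $O(\log^2n)$. Delete the leaving edges, set the ball aside and repeat. At most $\epsilon n$ edges are deleted, and each resulting component has diameter $O(\log^2n)$.

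Delete also the bridges of these components, and call the remaining graph $\Gamma$. Let $\bar Q$ be the projection onto the circulations supported on $\Gamma$. A circulation vanishes on every bridge, so $Q-\bar Q$ is a projection of rank at most $\epsilon n$. For an edge $k$ outside $\Gamma$, we have $\bar Q_{kk}=0$, whereas $Q_{kk}$ is bounded away from zero. Hence only $o(n)$ edges lie outside $\Gamma$.

*Step 2: cover by circuits.* Give each edge $k$ of $\Gamma$ the weight $x_k=1-\bar Q_{kk}/2\in[1/2,1]$, and put $x_k=0$ elsewhere. No cut of $\Gamma$ has exactly one edge. On a cut with two edges, every circulation has equal absolute values, so the two weights agree. On a larger cut, each weight is at most one and the others sum to at least one. Seymour's theorem therefore gives numbers $w_C\ge0$, indexed by the circuits of $\Gamma$, with $x_k=\sum_{C\ni k}w_C$.

*Step 3: shorten the circuits.* Keep each circuit of length at most $L$ as a single piece. Divide each longer circuit $C$ into at most $2|C|/L$ paths of length at most $L$. Let $z_J$ be the signed incidence vector of a piece $J$, traversed in one direction, and set
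$$B_0=\sum_Cw_C\sum_{J\text{ a piece of }C}z_Jz_J'.$$
The diagonal of $B_0$ is $x$. Since $(z_J'y)^2\le L\sum_{k\in J}y_k^2$, we also have $0\preceq B_0\preceq LI$.

For a whole circuit, $Hz_J=0$. For a path, let $z$ be the signed incidence vector of a shortest path in the original graph with the same initial and final vertices. Then $z_J-z$ is a circulation. By Step 1,
$$\|Hz_J\|^2=\|Hz\|^2\le\|z\|^2=O(\log^2n).$$
Because $\sum_Cw_C|C|=\sum_kx_k\le n$, it follows that $\operatorname{tr}(HB_0)=O(n\log^2n/L)=o(n)$. Consequently,
$$\|B_0-QB_0Q\|_1\le2\|HB_0\|_1\le2\{\operatorname{tr}(HB_0)\operatorname{tr}B_0\}^{1/2}=o(n).$$
Define $B=Q/2+QB_0Q$. Then $B\approx\bar Q/2+B_0$, whose diagonal is one on $\Gamma$ and zero elsewhere. This proves (A.10).

*Step 4: compare the models.* Construct $B_i$ and $B_j$ in this way, and select $M_j$ when $T=Y'(B_i-B_j)Y>0$. Fix $\delta>0$. On $\Theta_j(\delta)$ we have $B_j\mu=0$ and $m=\mu'B_i\mu\ge n\delta\sigma^2/2$. Since $\Sigma$ is diagonal, (A.1) and (A.10) give, uniformly,
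$$ET=m+o(n\sigma^2),\qquad\operatorname{Var}T=O(nL^2\sigma^4+L\sigma^2m).$$
Chebyshev's inequality proves consistency under $M_j$, and the argument under $M_i$ is symmetric.

(b) Divide the observations into blocks of five, each with its own factor levels. Within a block, $M_i$ has the levels $\{1,3\}$ and $\{2,4,5\}$. Model $M_j$ has one factor for each $l\in\{3,4,5\}$, whose levels are $\{2,l\}$ and its complement.

The block mean space of $M_j$ has dimension four and is the orthogonal complement of $(2,1,-1,-1,-1)'$. Thus $h_j=7/8$, while $h_i=1/2$. With $e_k$ the coordinate vectors of a block, set
$$S_i=(e_1+e_3)(e_1+e_3)',\qquad S_j=\tfrac12(e_1+2e_3)(e_1+2e_3)'.$$
Their ranges lie in the respective mean spaces, and $S_j-S_i=\operatorname{diag}(-1/2,0,1,0,0)$. Per block, $\operatorname{tr}(Q_jS_i)=1/8$ and $\operatorname{tr}(Q_iS_j)=1/4$. Lemma 2 applies with $\lambda=1/40$ and gives $\Delta(\mathcal D_\eta)\ge\eta/80$. ∎
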